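# THE POSSIBLE EFFECTS OF OVERLAP ON RESTRICTED MULTIPLICATIVE SCHWARZ METHODS FOR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsingular M-matrices, we determine all the ways in which the spectral radii of the restricted multiplicative Schwarz (RMS) method and of the classical multiplicative Schwarz method can jointly depend on the overlap. The RMS radius lies between the classical radius and the radius without overlap, and is otherwise arbitrary. Arbitrary behavior at positive overlaps already occurs for five-point diffusion matrices with suitably chosen, strongly varying coefficients, on a square cut into four quadrants. In particular, every added layer can slow RMS down while it speeds the classical method up. Two published comparison theorems are shown to be false. A graph criterion characterizes the decompositions on which restriction costs at most a bounded factor in the asymptotic rate. For the weighted restricted method with positive weights, a sharp bound in terms of the classical radius is proved.

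**Key words.** restricted Schwarz methods, overlap, M-matrices, comparison theorems, domain decomposition

**AMS subject classifications.** 65F10, 65N55, 15B48

## 1. Introduction.

Let $A$ be a nonsingular M-matrix of order $n$. To solve
$$Ax=b, \tag{1}$$
a Schwarz method partitions the unknowns into $p$ subdomains, enlarges each by $\delta$ layers, and solves local problems on the enlarged sets. The classical multiplicative Schwarz (MS) method keeps each local correction in full. The restricted additive (RAS) and restricted multiplicative (RMS) methods [3, 13] discard the part of the correction that lies in the added layers, which saves communication.

Write $\mu_\delta$ and $r_\delta$ for the spectral radii of the MS and RMS iteration matrices with overlap $\delta=0,\dots,m$. By the algebraic theory of Benzi, Frommer, Nabben, and Szyld [1] and of Nabben and Szyld [10],
$$1>\mu_0\ge\mu_1\ge\dots\ge\mu_m\ge0,\qquad \mu_\delta\le r_\delta\le\mu_0\quad(0\le\delta\le m). \tag{2}$$
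One expects $r_\delta$ to decrease as well. For RAS, Frommer and Szyld [5] proved monotonicity in certain weighted max norms, and monotonicity of the spectral radius under a hypothesis on a Perron vector. The corresponding assertions for RMS form Theorem 5.1 of [10].

We ask which pairs of sequences $(\mu_\delta)$, $(r_\delta)$ actually occur. In section 3 we prove that *every* pair satisfying (2) does, with three subdomains. Thus no further inequality between these radii holds for all M-matrices. We also give a $4\times4$ counterexample to the norm inequalities of [10, Theorems 5.1 and 4.3], which concern overlap and inexact solves.

In section 4 we show that the phenomenon needs neither nonsymmetry nor an unusual partition. We fix a square grid, its four quadrants, and the usual overlap, and we choose only the diffusion coefficients. Any values with $1>\mu_1>\dots>\mu_m>0$ and $\mu_\delta<r_\delta<1$ are then attained exactly, as long as $m$ is less than the width of a quadrant. The same holds with the squared RAS radius in place of $r_\delta$, so the Perron vector hypothesis in [5] cannot be dropped.

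Two positive results follow. In section 5 we characterize the decompositions that admit a bound $r_\delta\le\mu_\delta^{\,c}$, with $c>0$, for all M-matrices on a given graph. In section 6 we treat the weighted method WRMS, for which [10, Theorem 7.4] gives only the upper bound $1$. We obtain a sharp bound in terms of $\mu_\delta$. Section 7 comments on Krylov acceleration.

Other work on restricted methods has interpreted them at the continuous level and established equivalences with subdomain iterations [4, 6, 12]. In particular, [12] makes explicit that MS always uses the most recently computed boundary values. Our examples exploit the fact that RMS does not. More recently, [11] studies asymptotic spectral distributions, and [9] shows that RAS need not contract the energy norm for a symmetric M-matrix. Highly conducting inclusions are a familiar cause of slow convergence [7], but the one responsible here lies inside a single enlarged subdomain and is harmless for MS. The form of our question is borrowed from Greenbaum, Pták, and Strakoš [8], who asked it for GMRES residuals. To our knowledge it has not been considered for the overlap.

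## 2. Algebraic setting and preliminary lemmas.

Inequalities between vectors and matrices are componentwise. For standard facts on M-matrices we refer to [2, 15]. The elements of $S=\{1,\dots,n\}$ are called nodes, and $u(x)$ is the entry of the vector $u$ at the node $x$.

For $V\subseteq S$, let $R_V$ be the restriction to $V$, and put
$$E_V=R_V^TR_V,\qquad P_V=R_V^T(R_VAR_V^T)^{-1}R_VA,\qquad H_V=I-P_V,$$
with $P_\emptyset=O$. The vector $H_Vu$ agrees with $u$ outside $V$, is determined by these values, and satisfies $AH_Vu=0$ on $V$. Consequently
$$H_UH_V=H_VH_U=H_V\qquad\text{for }U\subseteq V. \tag{3}$$
Principal submatrices of $A$ are nonsingular M-matrices, so $H_V\ge O$. For $x\in V$, the entry $(H_V)_{xy}$ is positive exactly when $y\notin V$ and the directed graph of $A$ contains a path from $x$ to $y$ whose other nodes lie in $V$.

Let $S_{1,0},\dots,S_{p,0}$ partition $S$, and let $S_{i,0}\subseteq S_{i,1}\subseteq\cdots$. We say that $i$ *owns* the nodes of $S_{i,0}$. The overlap is *standard* if $S_{i,\delta}$ consists of the nodes at distance at most $\delta$ from $S_{i,0}$ in the undirected graph of $A$. We write $E_{i,\delta}$, $P_{i,\delta}$, $H_{i,\delta}$ for the matrices belonging to $V=S_{i,\delta}$. The iteration matrices are
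$$T_{MS,\delta}=\prod_{i=p}^1H_{i,\delta},\qquad T_{RMS,\delta}=\prod_{i=p}^1(I-E_{i,0}P_{i,\delta}),\qquad T_{RAS,\delta}=\sum_{i=1}^pE_{i,0}H_{i,\delta},$$
where the factor with $i=1$ acts first. Thus step $i$ of RMS replaces $u$ by $H_{i,\delta}u$ on $S_{i,0}$ and changes nothing else. All factors are nonnegative.

If $A$ is a direct sum, then all these matrices split accordingly. On each block one uses the intersections of the sets $S_{i,\delta}$ with that block, some of which may be empty.

Let $K=\{v:Av\ge0\}$. The vectors of this cone are nonnegative, and $w=A^{-1}(1,\dots,1)^T\in K$ is positive. The next two lemmas isolate the comparison argument used in [1] and [10, Theorem 3.8].

**Lemma 2.1.** *If $v\in K$ and $U\subseteq V$, then $H_Vv\in K$ and $H_Vv\le H_Uv\le v$.*

*Proof.* The vector $P_Vv$ is nonnegative and vanishes outside $V$. Hence $H_Vv\le v$, and $AP_Vv\le0$ outside $V$. Since $AH_Vv=0$ on $V$, we get $H_Vv\in K$. Applying these facts to both sets gives $H_Vv=H_V(H_Uv)\le H_Uv\le v$. ∎

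**Lemma 2.2.** *Let $X_i,Y_i\ge O$ and $Y_iK\subseteq K$ for $i=1,\dots,p$. If $X_iv\le Y_iv$ for all $i$ and all $v\in K$, then $\rho(X_p\cdots X_1)\le\rho(Y_p\cdots Y_1)$. The same holds with both inequalities reversed.*

*Proof.* We have $X_2X_1w\le X_2Y_1w\le Y_2Y_1w$. Continuing in this way gives $(X_p\cdots X_1)^kw\le(Y_p\cdots Y_1)^kw$ for all $k$. Now use $\rho(X)=\lim\|X^kw\|^{1/k}$, valid for $X\ge O$. The reversed case is identical. ∎

The following lemma gives the spectral radii in our constructions.

**Lemma 2.3.** *Fix $\delta$, indices $a\ne b$, and nodes $x\in S_{a,0}$, $y\in S_{b,0}$. Let $W$ be the space of vectors vanishing outside $S_{a,0}\cup S_{b,0}$. Assume that*

(i) *for each $i\ne a,b$, either $S_{i,0}=\emptyset$ or $S_{i,\delta}=S$;*

(ii) *for $u\in W$, the values of $H_{a,\delta}u$ on $S_{a,\delta}$ depend only on $u(y)$, and those of $H_{b,\delta}u$ on $S_{b,\delta}$ depend only on $u(x)$.*

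*Put $\alpha=(H_{a,\delta})_{xy}$ and $\beta=(H_{b,\delta})_{yx}$. Then $r_\delta=\rho(T_{RAS,\delta})^2=\alpha\beta$, and $T_{RMS,\delta}$ has no nonzero eigenvalue other than $\alpha\beta$. If $S_{i,\delta}=\emptyset$ for all $i\ne a,b$, then also $\mu_\delta=\alpha\beta$.*

*Proof.* By (i), both restricted iteration matrices have range in $W$. Each RMS step preserves $W$, and only steps $a$ and $b$ act nontrivially on it. Say $a<b$. For $u\in W$, the vector $T_{RMS,\delta}u$ is determined by $u(y)$ and has the value $\alpha\beta u(y)$ at $y$. This proves the claims for RMS. The same reasoning applies to MS under the last hypothesis.

On $W$, only the columns $x$ and $y$ of $T_{RAS,\delta}$ can be nonzero. The corresponding principal submatrix has zero diagonal and off-diagonal entries $\alpha$ and $\beta$. ∎

## 3. The attainable spectral radii of MS and RMS.

We first prove (2). This is needed because the proof of $r_\delta\le r_0$ in [10] refers to the overlap comparison that we disprove below.

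**Proposition 3.1.** *The inequalities* (2) *hold for every nonsingular M-matrix and all nested sets $S_{i,\delta}$.*

*Proof.* For $\delta=0$ both methods are the block Gauss–Seidel method. It comes from a regular splitting, so $r_0=\mu_0<1$. For $v\in K$, Lemma 2.1 gives
$$H_{i,\delta+1}v\le H_{i,\delta}v\le(I-E_{i,0}P_{i,\delta})v\le H_{i,0}v.$$
In each of these three comparisons, at least one side is given by a matrix that preserves $K$. Apply Lemma 2.2. ∎

The argument does not compare two RMS methods with positive overlap, since neither need preserve $K$. Theorem 5.1 of [10] nevertheless asserts that
$$\|T_{RMS,\delta}\|_w\le\|T_{RMS,\delta'}\|_w\qquad\text{for }\delta\ge\delta', \tag{4}$$
where $\|\cdot\|_w$ is the max norm weighted by $w$.

*Example* 3.2. Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $4$. Take $S_{1,0}=\{2,3\}$, $S_{2,0}=\{1\}$, $S_{3,0}=\{4\}$, with standard overlap. For $\delta\ge1$, step 1 sets $u(2)=u(3)=0$.

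If $\delta=1$, steps 2 and 3 take their boundary values from nodes 3 and 2. Hence $T_{RMS,1}=O$. If $\delta=2$, they perform $u(1)\leftarrow u(4)/4$ and $u(4)\leftarrow u(1)/4$. Hence $r_2=1/16$, and (4) fails in every norm. The larger subdomains reach past the exact values and use inexact ones.

The proof of (4) in [10] expands the preconditioner into nonnegative terms, but these terms need not increase with the overlap.

The example also contradicts [10, Theorem 4.3]. That theorem asserts that replacing the local matrices by entrywise larger M-matrices cannot reduce the norm. Take $\delta=2$, and delete from the $i$th local matrix all off-diagonal entries outside $S_{i,1}\times S_{i,1}$. This gives an admissible inexact solver, and the resulting iteration matrix is $T_{RMS,1}=O$.

We now come to the classification.

**Theorem 3.3.** *Let $\mu_0,\dots,\mu_m$ and $r_0,\dots,r_m$ be any numbers satisfying* (2)*. There are a nonsingular M-matrix and a partition into three subdomains such that, with standard overlap,*
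$$\rho(T_{MS,\delta})=\mu_\delta,\qquad\rho(T_{RMS,\delta})=r_\delta,\qquad\delta=0,\dots,m.$$

*Proof.* For $0<t<1$ and $q\ge2$, define the nonsingular M-matrix $C(q,t)$ on the cycle $\mathbb Z/q\mathbb Z$ by
$$(C(q,t)u)(x)=u(x)-t^{1/q}u(x+1).$$
If $V$ is a proper subset of the cycle and $x\in V$, then
$$(H_Vu)(x)=t^{j/q}u(x+j),\qquad j=\min\{k\ge1:x+k\notin V\}. \tag{5}$$
We use two kinds of blocks.

*The block $X(d,t)$, $d\ge0$.* Take $C(4d+2,t)$ and cut the cycle into two arcs of $2d+1$ nodes, owned by 1 and 2. For $\delta\le d$, each local solve uses only the $(\delta+1)$st node of the other arc. Lemma 2.3 applies with $\alpha=\beta=t^{1/2}$, so both radii equal $t$. For $\delta>d$, both enlarged arcs cover the cycle, and both radii vanish.

*The block $Y(d,t)$, $d\ge1$.* Take $C(3d+2,t)$. In the direction of increasing $x$, cut the cycle into arcs $\Gamma_3,\Gamma_2,\Gamma_1$ with $d+1$, $d+1$, and $d$ nodes, and let $i$ own $\Gamma_i$. To each node $x$ of the cycle attach a new node $x'$, owned by 1, whose row is $u(x')-u(x)$.

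The result is a block triangular nonsingular M-matrix. The new nodes affect neither the distances nor the local solutions on the cycle, and their columns in the iteration matrices vanish. They ensure that $S_{1,\delta}$ is the whole block for $\delta\ge1$. Hence the MS radius is zero for $\delta\ge1$. For RMS there are four cases.

- If $\delta=0$, the new values on the cycle are determined by the old value at the first node of $\Gamma_3$, and that value is multiplied by $t$. Both radii equal $t$.
- If $1\le\delta<d$, step 1 produces zeros. Step 2 uses a node of $\Gamma_1$, and step 3 uses a node of $\Gamma_2$. The iteration matrix is zero.
- If $\delta=d$, step 2 uses the first node of $\Gamma_3$, and step 3 uses the last node of $\Gamma_2$. The two jumps in (5) have lengths $d+1$ and $2d+1$, which add up to the length of the cycle. Lemma 2.3 gives the radius $t$.
- If $\delta>d$, all three enlarged sets contain the cycle. The iteration matrix is zero.

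Let $A$ be the direct sum of the blocks $X(d,\mu_d)$, $0\le d\le m$, and $Y(d,r_d)$, $1\le d\le m$. Omit the blocks whose parameter is zero, and add one isolated node to each subdomain so that none is empty. By (2), both radii equal $\mu_0=r_0$ at $\delta=0$. For $1\le\delta\le m$, the MS radius is $\max_{d\ge\delta}\mu_d=\mu_\delta$, and the RMS radius is $\max(\mu_\delta,r_\delta)=r_\delta$. ∎

## 4. Diffusion problems on four quadrants.

The matrices in Theorem 3.3 are reducible and nonsymmetric, and their graphs were built for the purpose. In this section the graph and the decomposition are the usual ones.

Consider the $2N\times2N$ grid with coordinates in $\{-N,\dots,-1,1,\dots,N\}$, where $-1$ and $1$ count as consecutive. Points with one coordinate $\pm(N+1)$ form the boundary. A *five-point diffusion matrix* is given by
$$(Au)(x)=\sum_{y\sim x}c_{xy}\,(u(x)-u(y)),\qquad u=0\text{ on the boundary}, \tag{6}$$
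with a conductance $c_{xy}=c_{yx}>0$ on every grid edge. It is an irreducible, symmetric positive definite M-matrix. The subdomains are the quadrants NE, NW, SW, SE, with standard overlap.

**Theorem 4.1.** *Let $1\le m<N$, fix any ordering of the quadrants, and let*
$$1>\mu_1>\dots>\mu_m>0,\qquad\mu_\delta<r_\delta<1\quad(1\le\delta\le m). \tag{7}$$
*There is a five-point diffusion matrix with*
$$\rho(T_{MS,\delta})=\mu_\delta,\qquad\rho(T_{RMS,\delta})=r_\delta,\qquad\delta=1,\dots,m.$$
*The same statement holds with $\rho(T_{RAS,\delta})^2$ in place of $\rho(T_{RMS,\delta})$.*

*Proof.* We first allow zero conductances, keeping the sets $S_{i,\delta}$ of the full grid. In Steps 1–3, every edge that is not mentioned has conductance zero.

*Step 1: a comb that produces $r_\delta$.* The comb consists of three parts:

- the *stem* $(-1,j)$, $1\le j\le m$, owned by NW;
- the *spine* $(j,1)$, $1\le j\le N$, owned by NE;
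- the *teeth* $(j,-1)$, $1\le j\le m$, owned by SE.

Give conductance 1 to the edges of the path
$$(-1,m),\dots,(-1,1),(1,1),\dots,(N,1).$$
Join $(N,1)$ to the boundary point $(N+1,1)$ with conductance $1/\gamma$. Join the tooth $(j,-1)$ to $(j,1)$ with conductance $t_j>0$.

Fix $1\le\delta\le m$. The enlarged NE quadrant contains the whole comb, so $T_{MS,\delta}$ vanishes on this block. SW owns no node of the comb. We apply Lemma 2.3 with
$$a=\mathrm{NW},\qquad b=\mathrm{SE},\qquad x=(-1,\delta),\qquad y=(\delta,-1).$$
Here $W$ consists of the vectors vanishing on the spine.

The enlarged NW quadrant contains the stem, the spine nodes with $j\le\delta$, and the teeth with $j<\delta$. Exactly two comb edges leave this set. Both start at $(\delta,1)$, and they end at $(\delta+1,1)$ and at $y$. For $u\in W$, the local solution is therefore the constant $\alpha_\delta u(y)$, where
$$\alpha_\delta=\frac{t_\delta}{1+t_\delta}.$$

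The enlarged SE quadrant contains the spine, all teeth, and the stem nodes with $j<\delta$. In its local solution each tooth has the value of the adjacent spine node. Along the path from $x$ to the boundary, the solution is affine in the accumulated resistance (resistance being the reciprocal of conductance). The resistance from $x$ to $(\delta,1)$ is $2\delta-1$. From there to the boundary it is $\gamma+N-\delta$. The value at $y$ is thus $\beta_\delta u(x)$, where
$$\beta_\delta=\frac{\gamma+N-\delta}{\gamma+N+\delta-1}.$$

The product $\alpha_\delta\beta_\delta$ involves only the tooth with index $\delta$, so the different overlaps can be tuned independently. Choose $\gamma>0$ so large that $\beta_\delta>r_\delta$ for all $\delta$, and put
$$t_\delta=\frac{r_\delta}{\beta_\delta-r_\delta}.$$
Then $\rho(T_{RMS,\delta})=\rho(T_{RAS,\delta})^2=r_\delta$ on the comb.

*Step 2: a line that produces $\mu_\delta$.* Put
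$$\xi_{\delta+1}=\frac{1-\sqrt{\mu_\delta}}{1+\sqrt{\mu_\delta}}\quad(1\le\delta\le m),\qquad\xi_1=\xi_2/2,\qquad\xi_{N+1}=1.$$
Space $\xi_{m+1},\dots,\xi_{N+1}$ equally, and let $\xi_{-j}=-\xi_j$. By (7), these numbers increase strictly with the index. Assign $\xi_j$ to the point $(j,-N)$. Give each horizontal edge of this row, including the two boundary edges, a resistance equal to the difference of the numbers at its ends.

The row has distance $N>m$ from the northern quadrants, so only SW and SE act on it. Their local solutions are affine in $\xi$ and use the nodes $(\delta+1,-N)$ and $(-\delta-1,-N)$, respectively. Lemma 2.3 applies with
$$\alpha=\beta=\frac{1-\xi_{\delta+1}}{1+\xi_{\delta+1}}=\sqrt{\mu_\delta}.$$
On this block, the MS radius, the RMS radius, and the squared RAS radius all equal $\mu_\delta$.

*Step 3: the remaining nodes.* Join each remaining node, with conductance 1, to its horizontal neighbor farther from the vertical axis. That neighbor is either another remaining node or a boundary point. We obtain horizontal segments, each of which lies in one quadrant and reaches the boundary. All three iteration matrices vanish on these blocks.

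Every component is now connected to the boundary, so (6) defines a nonsingular M-matrix $A_0$. Since $r_\delta>\mu_\delta$, it has the required radii.

*Step 4: positive conductances.* The inequalities (7) define an open subset of $\mathbb R^{2m}$. Let $z^*$ be the prescribed point, and let $\mathcal B$ be a closed ball about $z^*$ inside this set. One value of $\gamma$ serves for all $z\in\mathcal B$, and the construction gives a continuous family $A_0(z)$.

Let $\Delta$ be the matrix (6) with all conductances 1. Let $\Psi_\varepsilon(z)\in\mathbb R^{2m}$ list the MS and RMS radii of $A_0(z)+\varepsilon\Delta$. This is a continuous function of $(z,\varepsilon)\in\mathcal B\times[0,1]$, and $\Psi_0(z)=z$. For small $\varepsilon>0$, uniform continuity shows that
$$z\mapsto z^*+z-\Psi_\varepsilon(z)$$
maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $\Psi_\varepsilon(z)=z^*$. All conductances of $A_0(z)+\varepsilon\Delta$ are positive, so our sets are the standard overlap for this matrix. For RAS, define $\Psi_\varepsilon$ with the squared RAS radii instead. ∎

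For instance, $r_\delta$ can increase strictly from $0.01$ to $0.99$ while $\mu_\delta$ decreases and stays below $0.001$. Since $N$ is arbitrary, this can happen with overlaps much smaller than the subdomains.

The theorem does not prescribe the radius at $\delta=0$. Its conductances vary on the scale of the mesh, and we claim no bound on their contrast.

## 5. Decompositions with bounded loss.

The comb works because two subdomains exchange errors inside a third one without using its values. We show that this is the only way in which restriction can cost an unbounded factor in the asymptotic rate $-\log\rho$.

Fix an undirected graph $G$ on $S$, a partition, and the sets $V_i=S_{i,\delta}$. Let $\mathcal M(G)$ be the set of nonsingular M-matrices whose nonzero off-diagonal entries lie on edges of $G$. Write $o(x)$ for the owner of $x$.

For each $k$, define a directed graph $\mathcal D_k$ on $V_k$. It has an arc $x\to y$ if $y\in V_k\setminus V_{o(x)}$ and $G$ contains a path from $x$ to $y$ whose nodes other than $y$ lie in $V_k\cap V_{o(x)}$. These graphs depend neither on the matrix entries nor on the ordering of the subdomains.

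**Theorem 5.1.** (i) *Suppose that every $\mathcal D_k$ is acyclic, and let $L$ be the largest number of nodes on a directed path in any of them. Then, for all $A\in\mathcal M(G)$,*
$$\mu_\delta\le r_\delta\le\mu_\delta^{1/(pL)}.$$

(ii) *If some $\mathcal D_k$ has a directed cycle, there is a symmetric $A\in\mathcal M(G)$ with $\mu_\delta=0<r_\delta$.*

*Proof.* Put $B=T_{RAS,\delta}$ and number the nodes subdomain by subdomain. The diagonal blocks of $B$ vanish. If $B_-$ and $B_+$ are its strictly lower and upper triangular parts, then $T_{RMS,\delta}=(I-B_-)^{-1}B_+$. By the Stein–Rosenberg theorem [15], $r_\delta=0$ if and only if $\rho(B)=0$, and $r_\delta\le\rho(B)$ whenever $\rho(B)<1$.

(i) Fix $k$ and $v\in K$, and let $h=H_{V_k}v$. Lemma 2.1 gives $Bv\le v$, so $B^jv\le v$ for all $j\ge0$. We show by induction on $j\ge1$ that
$$(B^jv)(x)\le h(x) \tag{8}$$
whenever $x\in V_k$ and every directed path from $x$ in $\mathcal D_k$ has at most $j$ nodes.

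Let $i=o(x)$, $U=V_i\cap V_k$, and $g=H_{V_i}B^{j-1}v$. Then $g\le v$. By (3),
$$(B^jv)(x)=g(x)=(H_Ug)(x),\qquad h(x)=(H_Uh)(x).$$
It therefore suffices to prove $g(y)\le h(y)$ whenever $(H_U)_{xy}>0$. If $y\notin V_k$, then $g(y)\le v(y)=h(y)$. If $y\in V_k$, then $y\notin V_i$, and $x\to y$ is an arc of $\mathcal D_k$. In that case $j\ge2$, and $g(y)=(B^{j-1}v)(y)\le h(y)$ by induction. This proves (8).

Since $h=v$ outside $V_k$, we conclude that $B^Lv\le H_{V_k}v$ for all $k$ and all $v\in K$. Lemma 2.2 gives $\rho(B)^{pL}\le\mu_\delta<1$, and the upper bound follows. The lower bound is part of (2).

(ii) Let $A$ be the identity plus the graph Laplacian of the subgraph of $G$ induced on $V_k$, extended by zeros. This matrix is the direct sum of a block on $V_k$ and an identity. Hence $T_{MS,\delta}=O$. Every arc $x\to y$ of $\mathcal D_k$ gives $B_{xy}>0$. The cycle therefore implies $\rho(B)>0$, and so $r_\delta>0$. ∎

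In case (i), (2) also gives $r_\delta\le r_{\delta'}^{1/(pL)}$ for $\delta'\le\delta$, which is a weak form of monotonicity. For strips whose overlap regions neither meet nor touch, every arc of $\mathcal D_k$ ends in $S_{k,0}$, where no arc starts. Thus (i) applies with $L\le2$. For the quadrants of section 4, the nodes $(-1,\delta)$ and $(\delta,-1)$ form a cycle in $\mathcal D_{\mathrm{NE}}$ for every $1\le\delta\le N$.

## 6. The weighted variant WRMS.

The weighted restricted method [3, 10] has the iteration matrix
$$T_{WRMS,\delta}=\prod_{i=p}^1(I-D_iP_{i,\delta}),$$
with diagonal weight matrices $D_i$. We assume that, for some $0<\theta<1$,
$$\theta E_{i,\delta}\le D_i\le E_{i,\delta},\qquad i=1,\dots,p. \tag{9}$$
The *counting weights* assign $1/k$ to a node lying in $k$ of the sets $S_{i,\delta}$. If no node lies in more than $\kappa\ge2$ sets, they satisfy (9) with $\theta=1/\kappa$.

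The function
$$\varphi(\lambda)=\frac{(\lambda+\theta-1)^p}{\theta^p\lambda^{p-1}}=\lambda\left(1-\frac{(1-\theta)(1-\lambda)}{\theta\lambda}\right)^p \tag{10}$$
increases strictly from 0 to 1 on $[1-\theta,1]$. Let $\Lambda$ be its inverse. The equation $\varphi(\lambda)=\mu$ is Varga's relation [14] between the SOR and Gauss–Seidel eigenvalues of a consistently ordered $p$-cyclic matrix. We show that it gives an upper bound for arbitrary overlapping subdomains, with no cyclicity assumption.

**Theorem 6.1.** *Let $A$ be a nonsingular M-matrix, and assume* (9)*. Then*
$$\mu_\delta\le\rho(T_{WRMS,\delta})\le\Lambda(\mu_\delta)\le1-\frac{1-\mu_\delta}{1+p(\theta^{-1}-1)}. \tag{11}$$
*Moreover, for $\delta'\le\delta$ and any weights between $O$ and $E_{i,\delta'}$ at overlap $\delta'$,*
$$\rho(T_{WRMS,\delta})\le\Lambda\big(\rho(T_{WRMS,\delta'})\big). \tag{12}$$

*Proof.* Put $F_i=I-D_iP_{i,\delta}=(I-D_i)+D_iH_{i,\delta}\ge O$. For $v\in K$, the vector $P_{i,\delta}v$ is nonnegative and supported in $S_{i,\delta}$. Hence
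$$H_{i,\delta}v\le F_iv\le(1-\theta)v+\theta H_{i,\delta}v\le v. \tag{13}$$
Lemma 2.2 gives the first inequality in (11). This part uses only $O\le D_i\le E_{i,\delta}$.

For the second inequality, take $\mu_\delta<\nu<1$ and put $\lambda=\Lambda(\nu)$. Define
$$u_0=\sum_{j\ge0}\nu^{-j}T_{MS,\delta}^j\,w,\qquad u_k=H_{k,\delta}u_{k-1}\quad(1\le k\le p).$$
All these vectors lie in $K$. Moreover $u_0>0$ and $u_p=\nu(u_0-w)\le\nu u_0$. By (13),
$$F_iu_{i-1}\le(1-\theta)u_{i-1}+\theta u_i,\qquad F_iu_k\le u_k\quad\text{for all }k. \tag{14}$$

Let $s=\theta\lambda/(\lambda+\theta-1)$ and $c_0=1$. For $k\ge1$ put
$$c_k=s^k-\theta s^{k-1}=\frac{(1-\theta)s^k}{\lambda}>0.$$
Consider the positive vector $v=\sum_{k=0}^{p-1}c_ku_k$. We claim that, for $i=1,\dots,p$,
$$F_i\cdots F_1v\le(1-\theta)\sum_{k=0}^{i-1}s^ku_k+\theta s^{i-1}u_i+\sum_{k=i}^{p-1}c_ku_k.$$
For $i=1$ this follows from (14). For $i<p$, the total coefficient of $u_i$ on the right is $s^i$. Applying $F_{i+1}$ and (14) therefore gives the claim for $i+1$.

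By (10), $\theta s^{p-1}\nu=\lambda+\theta-1$. The case $i=p$ now yields
$$T_{WRMS,\delta}\,v\le(1-\theta+\theta s^{p-1}\nu)u_0+\lambda\sum_{k=1}^{p-1}c_ku_k=\lambda v.$$
Thus $\rho(T_{WRMS,\delta})\le\Lambda(\nu)$, and we let $\nu$ decrease to $\mu_\delta$.

Bernoulli's inequality in (10) gives $\varphi(\lambda)\ge\lambda-p(\theta^{-1}-1)(1-\lambda)$ on $[1-\theta,1]$. This implies the last inequality in (11). Finally, (12) follows from $\mu_\delta\le\mu_{\delta'}\le\rho(T_{WRMS,\delta'})$. ∎

For four quadrants with counting weights, (11) gives
$$1-\rho(T_{WRMS,\delta})\ge(1-\mu_\delta)/13$$
for all conductances and all overlaps. By Theorem 4.1, RMS satisfies no bound of this kind.

Suppose that the subdomains are visited color by color, and that enlarged sets of the same color are disjoint and not coupled by $A$. Merging the sets of each color changes neither iteration matrix. In that case $p$ may be replaced by the number of colors in Theorem 6.1.

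Next we show that $\Lambda$ cannot be lowered in (11) or (12), even for counting weights. Here we use general nested sets, as in [10], rather than standard overlap.

**Theorem 6.2.** *Let $2\le\kappa\le p-1$ be an integer, and let $\theta=1/\kappa$, $0<t<1$, and $1-\theta<\lambda<\Lambda(t)$. There are a nonsingular M-matrix and sets $S_{i,0}\subseteq S_{i,1}$, with every node in exactly $\kappa$ of the $S_{i,1}$, such that the counting weights give*
$$\mu_1\le\mu_0=\rho(T_{WRMS,0})=t,\qquad\rho(T_{WRMS,1})\ge\lambda.$$

*Proof.* Let $g$ be a positive integer, $\ell=(g+2)p^2$, and $A=C(p\ell,t)$. In the direction of increasing $x$, cut the cycle into arcs $S_{p,0},\dots,S_{1,0}$ of $\ell$ nodes each. As in the case $\delta=0$ of the block $Y(d,t)$, (5) gives $\mu_0=t$.

Put each node of $S_{i,0}$ into $\kappa-1\le p-2$ of the sets $S_{j,1}$ with $j\ne i$. Along the arc, exclude the $p-1$ indices $j\ne i$ in rotation. Then no such $S_{j,1}$ contains $p-1$ consecutive nodes of $S_{i,0}$. Let $x_i$ be the first node of $S_{i,0}$ outside $S_{i+1,1}$, with indices modulo $p$. It is among the first $p-1$ nodes of its arc.

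Write $T=T_{WRMS,1}$. By (5), the entries of $T^k$ are sums over the histories of a token that undergoes $k$ sweeps of the steps $p,p-1,\dots,1$. At step $j$, a token in $S_{j,1}$ jumps with probability $\theta$ to the first node ahead that lies outside $S_{j,1}$. Otherwise the token stays where it is. A history that covers the distance $d$ contributes its probability times $t^{d/(p\ell)}$.

Suppose that the token is at $x_i$ just before step $i$. Let it decline step $i$ exactly $g_i\le g$ times and then accept it. In between there are at most $g(p-1)$ other steps, each of which moves it by less than $p$ nodes. By the choice of $\ell$, it stays in $S_{i,0}$ until it accepts. It then lands on $x_{i-1}$ just before step $i-1$.

Each choice of $g_1,\dots,g_p\in\{0,\dots,g\}$ thus describes one lap from $x_p$ to $x_p$. The lap takes $1+\sum g_i$ sweeps and has total weight $t\,\theta^p(1-\theta)^{\sum g_i}$. Different sequences of laps describe disjoint sets of histories. Therefore
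$$\sum_{k\ge0}\lambda^{-k}(T^k)_{x_px_p}\ge\sum_{j\ge0}\Phi_g^{\,j},\qquad\Phi_g=\frac t\lambda\left(\theta\sum_{j=0}^g\Big(\frac{1-\theta}\lambda\Big)^j\right)^p.$$
As $g\to\infty$, $\Phi_g$ tends to $t/\varphi(\lambda)>1$. For large $g$ the series on the left diverges, so $\rho(T)\ge\lambda$. ∎

## 7. Comments on Krylov acceleration.

A single comb produces one slow eigenvalue for each overlap, and a Krylov method can remove an isolated eigenvalue cheaply. The construction, however, also prescribes whole spectra.

Let $\Sigma_1,\dots,\Sigma_m$ be finite subsets of $(0,1)$, not all empty. For each $d$ and each $\lambda\in\Sigma_d$, take a comb with the single tooth $(d,-1)$, tuned so that $\alpha_d\beta_d=\lambda$. Keep the nested sets inherited from the grid. For $\delta\in\{1,\dots,m\}$ with $\delta\ne d$, the NW solve uses only a spine value, so the RMS iteration matrix of this comb is nilpotent.

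The direct sum of these combs is a symmetric nonsingular M-matrix. For $1\le\delta\le m$ it has $T_{MS,\delta}=O$, while the set of nonzero eigenvalues of $T_{RMS,\delta}$ is exactly $\Sigma_\delta$. The corresponding eigenvectors have disjoint supports. For initial preconditioned residuals in their span, GMRES with RMS preconditioning therefore behaves exactly as it does on $\operatorname{diag}(1-\lambda:\lambda\in\Sigma_\delta)$. The sets $\Sigma_\delta$ for different overlaps can be chosen independently of one another.
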